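\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}

\newtheorem{Th}{Theorem}
\newtheorem{Lm}{Lemma}
\newtheorem{Prop}{Proposition}
\newtheorem{Cor}{Corollary}
\theoremstyle{remark}
\newtheorem{Rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\x}{\mathtt{x}}
\newcommand{\y}{\mathtt{y}}
\newcommand{\e}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\Ent}{Ent}

\begin{document}

\title{Linear price adjustment for the resource allocation problem:\\
fixed-coefficient subgradient methods can be accelerated}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study price adjustment in which every price is a prescribed affine function of the past excess supplies of its own good. In optimization terms, this is a subgradient method whose coefficients and offsets are all fixed in advance. It uses no function values, inner products, comparisons or proximal oracle. The standard guarantees for such methods on nonsmooth functions are $O(\e^{-2})$ iterations, and $O(\e^{-1})$ under strong convexity. We show that finitely many kinks do not force these rates. One fixed table of coefficients minimizes every sum of a smooth convex function and a polyhedral function at the rate $N^{-2}$, up to logarithms. The exponent is optimal for such methods. A second table reaches accuracy $\e$ in polylogarithmically many iterations on every strongly convex finite maximum of smooth convex functions, with no nondegeneracy assumption. Both methods are deterministic and update a constant number of vectors. For the resource allocation problem this gives the accelerated primal and dual rates, up to logarithms and a factor polynomial in the market parameters, with a Center that only buys from the cheapest producer.
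\end{abstract}

\section{Introduction}

The subject of this paper is a market in which producers set their own prices and a large consumer, the Center, buys from whoever is cheapest. We ask how fast such a market can reach equilibrium when nobody coordinates it and each producer reacts linearly to its own unsold output.

Nesterov and Shikhman \cite{NS} treated this type of market by a dual subgradient method and obtained the rate $O(N^{-1/2})$. Ivanova, Dvurechensky, Gasnikov and Kamzolov \cite{IDGK} observed that, for strongly convex costs, the dual function is smooth plus polyhedral. Composite methods then give $O(N^{-1})$ and $O(N^{-2})$. These methods also change the market. To carry out the proximal step, the Center collects information from all producers, solves an equation and announces a common price. It has become an auctioneer. It is natural to ask whether the faster rate requires this.

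Without an auctioneer, the classical model is t\^atonnement: a price moves in proportion to the excess demand for its good. We allow lags and prescribed price experiments, and nothing else:
\begin{equation}\label{rule}
p_t=o_t-\sum_{s<t}h_{ts}\,w_s,\qquad w_s\in\partial\varphi(p_s).
\end{equation}
Here $\varphi$ is the dual function and $w_s$ is the excess supply. The scalars $h_{ts}$ and the vectors $o_t$ are chosen before the market is seen. We call \eqref{rule} a \emph{linear rule}. Up to the offsets $o_t$, these are the fixed-step or oblivious methods of optimization theory \cite{AS,DT}. They include gradient descent, dual averaging and the accelerated gradient method with prescribed parameters.

A linear rule faces a conflict on nonsmooth functions. Progress along a kink needs coefficients of constant size. The subgradients, however, jump by a constant across the kink, however close we are to the solution, and the rule cannot test where it is. Geometrically decreasing steps avoid the conflict when the minimum is sharp \cite{Goffin}, but the dual of our market is typically not sharp. Gradient sliding \cite{Lan} saves evaluations of the smooth part and still uses $O(\e^{-2})$ subgradients. For linear Fisher markets, constant-step t\^atonnement converges only to a neighborhood of the equilibrium \cite{NGK}.

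Fast methods for piecewise smooth functions are known, and they are adaptive. Survey descent \cite{HL} and the method of Davis and Jiang \cite{DJ} converge locally at linear or nearly linear rates under nondegeneracy conditions. The bundle methods of Lin and Zhang \cite{LZ1,LZ2} have global accelerated and linear rates. All of them use function values together with auxiliary optimization problems or line searches. Frank--Wolfe variants converge linearly on polytopes by using an active set or access to faces \cite{LJ,GM,Garber}. We know of no earlier linear rule that attains either of the following rates.
\begin{itemize}
\item If $\varphi$ is a sum of finite maxima of smooth convex functions and grows quadratically around its minimizer, a linear rule finds the minimizer to accuracy $\e$ in $O(\log^5(1/\e))$ steps (Theorem~\ref{th:lin}).
\item If $\varphi$ is smooth plus polyhedral, a linear rule finds an $\e$-solution in $O(\e^{-1/2}\log^5(1/\e))$ steps (Theorem~\ref{th:acc}). Uniformly conditioned curved kinks are also allowed. No linear rule improves the exponent $1/2$.
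\end{itemize}
The constants are polynomial in the dimension, the number of pieces, a Hoffman constant and the usual problem parameters. The rules see only a subgradient of the whole function, and ties may be broken adversarially. There is no conflict with the $N^{-1/2}$ lower bound \cite{NY}, whose examples grow with $N$.

The idea is to make a proximal step in geometrically decreasing installments, as a $\beta$-encoder \cite{DDGV} writes a number with coarse digits. The exact step is a mixture of gradients of pieces. An installment is harmless if the piece it uses has enough weight in such a mixture. Our main observation is that such a piece can be found without any test: \emph{it suffices to query at the barycenter of a Gibbs measure.} A linear recursion can compute this barycenter.

Section~2 states the problem. Section~3 discusses ordinary subgradient descent and the limits of linear rules. Section~4 constructs the proximal step and obtains the polylogarithmic bound. Section~5 gives the accelerated rule and returns to the market. Proofs are collected in the Appendix.

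\section{Problem statement}

We write $|\cdot|$ for the Euclidean norm. There are $n$ producers and $m$ products. Producer $k$ has a continuous, increasing, $\mu$-strongly convex cost $f_k$ on $\R^m_+$. The Center needs $C_j>0$ units of product $j$. The allocation problem is
\[
(P)\qquad f^*=\min\Big\{f(\x)=\sum_k f_k(\x_{\bullet k}):\ \x\geqslant0,\ \sum_k\x_{jk}\geqslant C_j\ \text{ for all } j\Big\}.
\]
With an individual price $p_{jk}$ for each producer and product, the dual of \cite{IDGK} is
\[
(D)\qquad \varphi(p)=\max_{\x\geqslant0}\{\ip{p}{\x}-f(\x)\}+\sum_j\max_k\,(-C_jp_{jk})\ \to\ \min .
\]
Its minimum over $p\geqslant0$ is attained and equals $-f^*$. We drop the sign constraint. Indeed, $(P)$ has a solution that meets each demand exactly, and substituting it gives $\varphi(p)\geqslant-f^*$ for all $p$. At prices $p$ the producers supply the maximizer $\x(p)$, and the Center buys quantities $\y$ from the cheapest producers. The excess supply $\x(p)-\y$ is a subgradient of $\varphi$.

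Our results concern the more general functions
\begin{equation}\label{phi}
\varphi(p)=\sum_{j=1}^r\max_{i\in I_j}\varphi_i(p),\qquad p\in\R^d .
\end{equation}
The groups $I_j$ partition a finite set $I$, and each piece $\varphi_i$ is convex with a Lipschitz gradient. For $u\in\R^I$ put $\varphi_u=\sum_iu_i\varphi_i$. A \emph{weight} is a vector $\nu\geqslant0$ with sum one on every group, and $\W$ is the set of weights. A weight is \emph{active} at $p$ if $\varphi_\nu(p)=\varphi(p)$. Thus
\[
\varphi=\max_{\nu\in\W}\varphi_\nu,\qquad \partial\varphi(p)=\{\nabla\varphi_\nu(p):\nu\text{ is active at }p\}.
\]
The representation \eqref{phi} is used only in the analysis.

For an integer $\Lambda\geqslant2$, the class $\F(\Lambda)$ consists of the functions \eqref{phi} such that
\begin{itemize}
\item $d\leqslant\Lambda$ and there are at most $\Lambda$ pieces;
\item for every $\nu\in\W$, the map $\nabla\varphi_\nu$ is $\Lambda$-Lipschitz and $|\nabla\varphi_\nu(0)|\leqslant\Lambda$;
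\item there is a minimizer $p^*$ with $|p^*|\leqslant\Lambda$.
\end{itemize}
We put $\varphi^*=\varphi(p^*)$. The symbol $\poly(\Lambda)$ denotes a quantity bounded by an absolute polynomial in $\Lambda$.

We need one condition number. Let $\kappa(p)$ be the least $\kappa\geqslant0$ with the following property. For every difference $u$ of two weights there is $a\in\R^I$, with sum zero on every group, such that
\begin{equation}\label{kappa}
a_i\text{ lies between }0\text{ and }u_i\text{ for all }i,\qquad
\nabla\varphi_a(p)=0,\qquad \|u-a\|_\infty\leqslant\kappa\,|\nabla\varphi_u(p)|.
\end{equation}

\begin{Rem}\label{rem:kappa}
The number $\kappa(p)$ is always finite. The linear constraints on $a$ are satisfied by $a=0$, their matrix does not depend on $u$, and $a=u$ can violate only $\nabla\varphi_a(p)=0$. Hoffman's bound \cite{Hoffman} says that the distance to a nonempty polyhedron is at most the constraint violation times a constant depending only on the matrix. This gives \eqref{kappa}. If $\varphi$ is smooth plus polyhedral, we treat the smooth part as a group with one piece, and then $\kappa(p)$ does not depend on $p$. For $(D)$, the choice $a=0$ gives $\kappa\leqslant1/\min_jC_j$.
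\end{Rem}

\begin{Rem}
Suppose the pieces of the polyhedral part have slopes $v_i$, and the matrix with columns $(v_i,e_j)$, $i\in I_j$, is totally unimodular. Here $e_j$ is the $j$-th unit vector. Markets with unit-demand buyers and arbitrary valuations are an example. Then $\kappa\leqslant\sqrt d$. To see this, append $d$ unit columns and decompose the kernel vector $(u,-\sum_iu_iv_i)$ conformally into circuits with entries $0,\pm1$. Discard the circuits that use a new column. Their coefficients sum to at most $\|\sum_iu_iv_i\|_1$.
\end{Rem}

A linear rule with $N$ queries outputs the point $p_{N+1}$ given by \eqref{rule}. All our upper bounds hold for every choice of the subgradients $w_s$. The \emph{tangent plane} of query $s$ is the affine minorant $p\mapsto\varphi(p_s)+\ip{w_s}{p-p_s}$ of $\varphi$. The rule sees only its slope.

\section{Subgradient descent}

We begin with two elementary limitations. The first shows that no prescribed stepsizes make ordinary t\^atonnement converge superpolynomially. The second is the classical polynomial argument \cite{NY,AS}.

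\begin{Prop}\label{prop:low}
Let $d=1$ and $N\geqslant1$.

{\rm(a)} Consider $p_1=0$, $p_{t+1}=p_t-h_tw_t$, with prescribed $h_t\geqslant0$. On one of the functions $\frac12(p-1)^2$ and $\frac12p^2+\max\{p,0\}$, some choice of subgradients gives $|p_{N+1}-p^*|\geqslant1/(4N)$.

{\rm(b)} For every linear rule there are $a\in(0,1]$ and $b\in\{-1,1\}$ such that, on $\varphi(p)=\frac a2(p-b)^2$,
\[
\varphi(p_{N+1})-\varphi^*\geqslant\frac1{2(2N+1)^2}.
\]
\end{Prop}

Subgradient descent is still useful for computing the point
\[
\prox_{s\varphi}(z)=\arg\min_p\{s\varphi(p)+\tfrac12|p-z|^2\}
\]
to low relative accuracy. From now on $\varphi\in\F(\Lambda)$ and $M=6\Lambda^2$, so that $|\nabla\varphi_\nu(p)|\leqslant M$ whenever $\nu\in\W$ and $|p|\leqslant5\Lambda$. The next estimate is standard.

\begin{Lm}\label{lm:crude}
Let $|z|\leqslant4\Lambda+1$ and $0<s\leqslant1/M$. Put $p_1=z$ and $p_{t+1}=z-\frac st\sum_{i\leqslant t}w_i$. Then
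\[
|p_{t+1}-\prox_{s\varphi}(z)|\leqslant 2sM/\sqrt t .
\]
\end{Lm}

\section{Linear rule for the proximal step}

We use the following constants. Each of them and its inverse is $\poly(\Lambda)$, and none is optimized.
\begin{gather*}
\theta=\frac1{66\Lambda},\qquad \eta=\frac\theta{42\Lambda},\qquad T=\frac{\eta^2}\Lambda,\qquad K=3M(\Lambda+1),\qquad \gamma=\Big(\frac T{80MK}\Big)^2,\\
\Gamma=10^5\Lambda^2,\qquad \lambda=\frac1{4\Lambda\Gamma^2},\qquad \delta_0=10^{-4}\Lambda^{-3}.
\end{gather*}
Note that $\lambda M\leqslant\delta_0$ and $13\Gamma\lambda\leqslant1$.

Here is the plan for a polyhedral $\varphi$. Let $P'=\prox_{\sigma\varphi}(z')$. Suppose that
\[
(z'-P')/\sigma=\theta w+(1-\theta)w',\qquad w,w'\in\partial\varphi(P').
\]
Then $P'=\prox_{(1-\theta)\sigma\varphi}(z'-\theta\sigma w)$. So an explicit step along $w$ keeps the proximal point and shortens the remaining proximal step by the factor $1-\theta$. The task is to find such a $w$.

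\subsection{The subgradient at the barycenter}

For a convex $g:\R^d\to\R$ whose subgradients grow at most linearly, put
\[
G(x)=g(x)+\tfrac12|x|^2,\qquad \pi_g(dx)\propto e^{-G(x)/T}\,dx .
\]
The next lemma says that every subgradient of $G$ near the barycenter of $\pi_g$ has weight of order $1/d$, or more, in a mixture of gradients that equals zero. It is a relative of the classical fact that a convex body with barycenter at the origin contains its own reflection scaled by $1/d$.

\begin{Lm}\label{lm:bary}
Let $v\in\partial G(\bar x)$ and $|v|\cdot|\bar x-\E_{\pi_g}x|\leqslant T$. Then there are $\beta\in[\frac1{33d},1)$ and a probability measure $\pi^\sharp\leqslant8\pi_g$ such that
\[
\beta v+(1-\beta)\,\E_{\pi^\sharp}\nabla G=0 .
\]
\end{Lm}

We find the barycenter by the subgradient Langevin recursion \cite{DMM}, with its noise frozen. Let $B=\lceil\gamma^{-2}\rceil$. A \emph{table} consists of $J$ rows $(\xi_1,\dots,\xi_B)$ of vectors in $\R^\Lambda$. In dimension $d$ we use their first $d$ coordinates. For each row we compute $x_1,\dots,x_B$ by
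\begin{equation}\label{lang}
x_1=\xi_1,\qquad x_{t+1}=(1-\gamma)x_t-\gamma\,g'(x_t)+\xi_{t+1},\qquad g'(x_t)\in\partial g(x_t).
\end{equation}
Let $\bar x$ be the average of all $JB$ points.

Let $\G$ be the family of functions $\sum_j\max_i(b_{ji}+\ip{v_{ji}}x)$ in dimensions $d\leqslant\Lambda$ that have at most $\Lambda+1$ pieces in total and satisfy $|v_{ji}|\leqslant3M$ and $\max_ib_{ji}=0$. They are $K$-Lipschitz. Put $\|g\|_*=\sup_x|g(x)|/(1+|x|^2)$.

\begin{Lm}\label{lm:table}
There is a table with $J=\poly(\Lambda)$ rows that has the following property. Let $g$ be convex, let $\|g-g_0\|_*\leqslant\gamma/2$ for some $g_0\in\G$, and let all subgradients of $g$ at each $x$ have norm at most $K+|x|/2$. Then, for every choice of subgradients in \eqref{lang},
\[
|\bar x-\E_{\pi_g}x|\leqslant T/(4M).
\]
A table with independent $N(0,2\gamma T)$ coordinates has this property with probability at least $1/2$.
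\end{Lm}

We fix one such table. It depends only on $\Lambda$ and is reused throughout.

\subsection{The method and its interpretation}

The following procedure improves a guess $q_0$ for $\prox_{\lambda\varphi}(z)$ whose error is at most $R$.

\begin{center}
\fbox{\begin{minipage}{0.93\textwidth}
\centerline{\bf One pass of the installment method}
\medskip
\textbf{Input:} center $z$, guess $q_0$, radius $R$.

Put $z'=z$, $\sigma=\lambda$ and $s_i=2^{-i}\cdot4R/\eta$. Let $H$ be the least index with $s_H\leqslant\gamma R^2/(3M)$, and put $\omega=s_H$. While $\sigma>R/(3M)$, repeat steps 1--3.
\begin{enumerate}
\item \emph{Cooling.} For $i=0,\dots,H-1$, let $q_{i+1}$ be the result of $\lceil(8MH/\eta)^2\rceil$ steps of Lemma~\ref{lm:crude} with center $\frac{\sigma q_i+s_iz'}{\sigma+s_i}$ and parameter $\frac{\sigma s_i}{\sigma+s_i}$. Put $q=q_H$.
\item \emph{Centering.} Put $e=(q-z')/\sigma$ and compute $\bar x$ from \eqref{lang} for
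\[
g(x)=\frac{\varphi(q+\omega x)-\varphi(q)}\omega+\ip ex .
\]
A subgradient of $g$ at $x$ is $e$ plus the answer to the query $q+\omega x$.
\item \emph{Installment.} Query $\bar p=q+\omega\bar x$ and receive $w$. Set
\[
z'\leftarrow z'-\theta\sigma w,\qquad \sigma\leftarrow(1-\theta)\sigma .
\]
\end{enumerate}
Finally, query $z'$, receive $w$ and \textbf{output} $z^+=z'-\sigma w$.
\end{minipage}}
\end{center}

All loop lengths and scalar coefficients depend only on $\Lambda$ and $R$, and every vector update is affine. Hence the procedure is a linear rule, and it updates a constant number of vectors.

In the market, each producer keeps its own coordinates of these vectors. The vector $z'$ is a base price, and $\sigma$ is the part of the current price revision that is still to be made. During cooling, the producers run t\^atonnement with shrinking amplitude. During centering, they experiment with very small price changes. They then post the average experimental price once and revise the base price according to the excess supply of that period. They share only a calendar of coefficients, and the Center does nothing except buy.

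For the analysis put $P=\prox_{\lambda\varphi}(z)$. We assume that there is a reference point $p^\circ$ with
\begin{equation}\label{ass}
|z|\leqslant4\Lambda,\qquad\kappa(p^\circ)\leqslant\Lambda,\qquad|P-p^\circ|\leqslant\delta,\qquad 0<\delta\leqslant\delta_0 .
\end{equation}
The rule does not know $p^\circ$. The next two lemmas concern one execution of steps 1--3. We put
\[
\Phi(p)=\varphi(p)+\frac{|p-z'|^2}{2\sigma},\qquad P'=\arg\min\Phi,
\]
and assume, besides \eqref{ass}, that
\begin{equation}\label{inv}
\Gamma\lambda\delta\leqslant R\leqslant\delta_0,\qquad|q_0-P|\leqslant R,\qquad|z'-z|\leqslant\lambda M,\qquad|P'-P|\leqslant R/2 .
\end{equation}
Cooling is a form of recursive regularization \cite{AZ}. It reaches a very fine price scale while keeping the slope small.

\begin{Lm}\label{lm:cool}
After step 1 we have $|q-\prox_{\omega\Phi}(q)|\leqslant\eta\omega$ and $|q-P'|\leqslant\min\{12R,\,2\eta\sigma\}$.
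\end{Lm}

Centering has only a fixed relative accuracy. Nevertheless, the installment loses very little. The proof combines Lemma~\ref{lm:bary} with an exchange argument of the kind used in linear programming sensitivity \cite{CGST}.

\begin{Lm}\label{lm:lot}
Let $\ell$ be the tangent plane of the query $\bar p$ in step 3. Then
\[
\min_p\Big\{(1-\theta)\sigma\varphi(p)+\theta\sigma\ell(p)+\tfrac12|p-z'|^2\Big\}
\geqslant\min_p\Big\{\sigma\varphi(p)+\tfrac12|p-z'|^2\Big\}-\frac{\theta\sigma}{\lambda}\cdot\frac{R^2}{16}.
\]
\end{Lm}

The full \emph{installment method} has parameters $\delta$ and $R_0$. It makes passes with the same center $z$ and radii $R=R_0,R_0/2,\dots$, as long as $R\geqslant\Gamma\lambda\delta$. The first guess is $z$, and the output of each pass is the guess for the next one.

\begin{Th}\label{th:prox}
Assume \eqref{ass}, $\Gamma\lambda\delta\leqslant R_0\leqslant\delta_0$ and $|z-P|\leqslant R_0$. The installment method makes at most
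\[
\poly(\Lambda)\,\log\frac{2R_0}{\Gamma\lambda\delta}\;\log^4\frac1\delta
\]
queries and returns $z^+=z-\lambda\nabla\ell$. Here $\ell$ is a convex combination of tangent planes with prescribed coefficients, $|\nabla\ell|\leqslant M$, and
\begin{equation}\label{gap}
\min_p\{\lambda\ell(p)+\tfrac12|p-z|^2\}\geqslant\min_p\{\lambda\varphi(p)+\tfrac12|p-z|^2\}-\tfrac12(\Gamma\lambda\delta)^2 .
\end{equation}
Moreover, $|z^+-P|\leqslant\Gamma\lambda\delta$.
\end{Th}

The error in \eqref{gap} is of second order in $\lambda$, while under quadratic growth the gain of a proximal step is of first order. This lets us take the minimizer as the only reference point, even if $\kappa$ is unbounded near it.

\begin{Th}\label{th:lin}
For every $\Lambda\geqslant2$ and $\e\in(0,1)$ there is a linear rule with
\[
N\leqslant\poly(\Lambda)\log^5(2/\e)
\]
queries and the following property. If $\varphi\in\F(\Lambda)$, $\kappa(p^*)\leqslant\Lambda$ and $\varphi(p)-\varphi^*\geqslant|p-p^*|^2/(2\Lambda)$ for all $p$, then $|p_{N+1}-p^*|\leqslant\e$.
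\end{Th}

By Remark~\ref{rem:kappa}, every strongly convex function \eqref{phi} satisfies these assumptions for large $\Lambda$. Neither strict complementarity nor independence of the active gradients is needed.

\section{Accelerated linear rule for the resource allocation problem}

We now insert the installment method into G\"uler's accelerated proximal point scheme \cite{Guler}.

\begin{center}
\fbox{\begin{minipage}{0.93\textwidth}
\centerline{\bf Accelerated installment method}
\medskip
\textbf{Input:} $\Lambda$ and the accuracy $\e\in(0,1)$.

Put $\alpha_k=\lambda k/2$ and $A_k=\lambda k(k+1)/4$. Let $N_0$ be the least index with $A_{N_0}\geqslant2\Lambda^2/\e$. Put $\delta=\min\{\delta_0,\,1/(2N_0A_{N_0})\}$ and $z_0^+=v_0=0$. For $k=1,\dots,N_0$:
\begin{enumerate}
\item Put $z_k=(A_{k-1}z^+_{k-1}+\alpha_kv_{k-1})/A_k$.
\item Obtain $z_k^+$ by the installment method with center $z_k$ and parameters $\delta$ and $R_0=\lambda M$.
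\item Put $v_k=v_{k-1}-(\alpha_k/\lambda)(z_k-z_k^+)$.
\end{enumerate}
\textbf{Output:} $z^+_{N_0}$.
\end{minipage}}
\end{center}

\begin{Th}\label{th:acc}
The accelerated installment method is a linear rule with
\[
N\leqslant\poly(\Lambda)\,\e^{-1/2}\log^5(2/\e)
\]
queries. If $\varphi\in\F(\Lambda)$ and $\kappa(p)\leqslant\Lambda$ for $|p|\leqslant3\Lambda$, then $\varphi(p_{N+1})-\varphi^*\leqslant\e$. Moreover, a convex combination $\bar\ell$ of the tangent planes, with prescribed coefficients, satisfies
\[
\bar\ell(0)\geqslant\varphi^*-\e,\qquad|\nabla\bar\ell|\leqslant\e .
\]
\end{Th}

By Proposition~\ref{prop:low}(b), the power of $\e$ is optimal among linear rules. The last assertion of the theorem yields an allocation.

\begin{Cor}\label{cor:market}
In the market of Section~2, let
\[
\Lambda\geqslant\max\{mn+1,\ 1/\mu,\ |(C_1,\dots,C_m)|,\ 1/\min_jC_j,\ |p^*|\}.
\]
Let each producer apply the accelerated installment method to its own excess supplies. Let the Center buy from the cheapest producers, breaking ties arbitrarily. After $\poly(\Lambda)\e^{-1/2}\log^5(2/\e)$ periods, a prescribed weighted average $\bar\x$ of the production plans satisfies
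\[
f(\bar\x)\leqslant f^*+\e,\qquad\Big|C_j-\sum_k\bar\x_{jk}\Big|\leqslant\sqrt n\,\e\quad\text{for all }j.
\]
\end{Cor}

Finally, the producers do not have to know $\Lambda$ or $\e$. In the next statement, an infinite linear rule also maintains an estimate $\hat p_N$, which is a prescribed expression of the form \eqref{rule} in the first $N$ answers. The offsets are sequences, truncated to the dimension at hand.

\begin{Cor}\label{cor:univ}
There are two infinite linear rules, with no parameters, and an absolute constant $c$ such that the following holds in every dimension.

{\rm(a)} Let $\varphi$ be the sum of a convex function with Lipschitz gradient and a finite maximum of affine functions, and let $\varphi$ have a minimizer. Then the first rule gives $\varphi(\hat p_N)-\varphi^*\leqslant(\log N)^c/N^2$ for all large $N$.

{\rm(b)} Let $\varphi$ be any function \eqref{phi} with $\varphi(p)-\varphi^*\geqslant\frac\mu2|p-p^*|^2$ for some $\mu>0$ and all $p$. Then the second rule gives $|\hat p_N-p^*|\leqslant\exp(-N^{1/6})$ for all large $N$.
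\end{Cor}

\section*{Conclusion}

The exponent of the accelerated composite method can be reached without a proximal oracle, without separating the smooth part from the kinks, and without adaptivity. In the market, linear reactions to one's own excess supply are enough, and the Center need not act as an auctioneer.

These are complexity results. The polynomials in $\Lambda$ have high degree, and $\kappa$ can be large for unstructured problems. The guarantees concern the output price and the averaged plan, not every trial price. We do not know whether the offsets $o_t$ can be removed, or whether Theorem~\ref{th:acc} extends to curved kinks on which $\kappa$ is unbounded.

\begin{thebibliography}{99}\small
\bibitem{AZ} Z.~Allen-Zhu. How to make the gradients small stochastically: even faster convex and nonconvex SGD. \emph{NeurIPS}, 2018.
\bibitem{AGS} L.~Ambrosio, N.~Gigli, G.~Savar\'e. \emph{Gradient Flows in Metric Spaces and in the Space of Probability Measures}. Birkh\"auser, 2008.
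\bibitem{AS} Y.~Arjevani, O.~Shamir. On the iteration complexity of oblivious first-order optimization algorithms. \emph{ICML}, 2016.
\bibitem{CGST} W.~Cook, A.~Gerards, A.~Schrijver, \'E.~Tardos. Sensitivity theorems in integer linear programming. \emph{Math. Program.} 34, 1986.
\bibitem{DDGV} I.~Daubechies, R.~DeVore, C.~S.~G\"unt\"urk, V.~Vaishampayan. A/D conversion with imperfect quantizers. \emph{IEEE Trans. Inform. Theory} 52, 2006.
\bibitem{DJ} D.~Davis, L.~Jiang. A local nearly linearly convergent first-order method for nonsmooth functions with quadratic growth. arXiv:2205.00064.
\bibitem{DT} Y.~Drori, A.~Taylor. Efficient first-order methods for convex minimization: a constructive approach. arXiv:1803.05676.
\bibitem{DMM} A.~Durmus, S.~Majewski, B.~Miasojedow. Analysis of Langevin Monte Carlo via convex optimization. \emph{J. Mach. Learn. Res.} 20, 2019.
\bibitem{Garber} D.~Garber. Revisiting decomposition-invariant conditional gradient methods for polytopes. arXiv:2608.01243.
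\bibitem{GM} D.~Garber, O.~Meshi. Linear-memory and decomposition-invariant linearly convergent conditional gradient algorithm for structured polytopes. arXiv:1605.06492.
\bibitem{Goffin} J.-L.~Goffin. On convergence rates of subgradient optimization methods. \emph{Math. Program.} 13, 1977.
\bibitem{Guler} O.~G\"uler. New proximal point algorithms for convex minimization. \emph{SIAM J. Optim.} 2, 1992.
\bibitem{HL} X.~Y.~Han, A.~S.~Lewis. Survey descent: a multipoint generalization of gradient descent for nonsmooth optimization. \emph{SIAM J. Optim.} 33, 2023.
\bibitem{Hoffman} A.~J.~Hoffman. On approximate solutions of systems of linear inequalities. \emph{J. Res. Nat. Bur. Standards} 49, 1952.
\bibitem{IDGK} A.~Ivanova, P.~Dvurechensky, A.~Gasnikov, D.~Kamzolov. Composite optimization for the resource allocation problem. arXiv:1810.00595.
\bibitem{LJ} S.~Lacoste-Julien, M.~Jaggi. On the global linear convergence of Frank--Wolfe optimization variants. arXiv:1511.05932.
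\bibitem{Lan} G.~Lan. Gradient sliding for composite optimization. \emph{Math. Program.} 159, 2016.
\bibitem{LZ1} Z.~Lin, Z.~Zhang. Accelerated prox-level methods for unknown piecewise-smooth optimization I: convex optimization. arXiv:2601.14680.
\bibitem{LZ2} Z.~Lin, Z.~Zhang. Proximal bundle methods: global linear convergence under piecewise smoothness and universal acceleration. arXiv:2609.11480.
\bibitem{NGK} T.~Nan, Y.~Gao, C.~Kroer. On the convergence of t\^atonnement for linear Fisher markets. arXiv:2406.12526.
\bibitem{NY} A.~Nemirovsky, D.~Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem{NS} Yu.~Nesterov, V.~Shikhman. Dual subgradient method with averaging for optimal resource allocation. \emph{European J. Oper. Res.} 270, 2018.
\bibitem{OV} F.~Otto, C.~Villani. Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. \emph{J. Funct. Anal.} 173, 2000.
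\end{thebibliography}

\section{Appendix}

We use the following standard facts for a finite convex function $F$. The maps $\prox_{sF}$ and $\mathrm{id}-\prox_{sF}$ are nonexpansive, and $|z-\prox_{sF}(z)|\leqslant s|w|$ for every $w\in\partial F(z)$.

If $x_G$ minimizes $G$, integration by parts gives $\E_{\pi_g}\ip{\nabla G(x)}{x-x_G}=dT$. Since $G$ is $1$-strongly convex,
\begin{equation}\label{mom}
\E_{\pi_g}G-\min G\leqslant dT,\qquad \E_{\pi_g}|x-x_G|^2\leqslant dT\leqslant\eta^2 .
\end{equation}

\medskip\noindent\textbf{Proof of Proposition~\ref{prop:low}.}
(a) If all $h_t<1/(2N)$, then on the first function $|p_{N+1}-1|=\prod_t(1-h_t)\geqslant1/2$. Otherwise let $s\leqslant N$ be the last index with $h_s\geqslant1/(2N)$. On the second function, answer $0$ before time $s$ and $1$ at time $s$. Then $p_{s+1}=-h_s$, the later iterates are negative, and $|p_{N+1}|=h_s\prod_{t>s}(1-h_t)\geqslant1/(4N)$.

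(b) By induction, $p_{N+1}-b=S(a)-bQ(a)$, where the polynomials $S$ and $Q$ do not depend on $b$, $\deg Q\leqslant N$ and $Q(0)=1$. For each $a$, one choice of $b$ gives $|p_{N+1}-b|\geqslant|Q(a)|$. The polynomial $xQ(x^2)$ has degree at most $2N+1$ and derivative $1$ at zero. By Bernstein's inequality its modulus reaches $1/(2N+1)$ on $[-1,1]$. Take $a=x^2$ at such a point. \qed

\medskip\noindent\textbf{Proof of Lemma~\ref{lm:crude}.}
By induction, $|p_t-z|\leqslant sM\leqslant1$ and $|w_t|\leqslant M$. Write $\prox_{s\varphi}(z)=z-sw^*$. Then $w^*$ is a subgradient at this point and $|w^*|\leqslant M$. Put $E_t=\sum_{i\leqslant t}(w_i-w^*)$, so that $p_{t+1}-\prox_{s\varphi}(z)=-sE_t/t$. Monotonicity of $\partial\varphi$ gives $\ip{w_{t+1}-w^*}{E_t}\leqslant0$. Hence $|E_t|^2\leqslant4M^2t$. \qed

\medskip\noindent\textbf{Proof of Lemma~\ref{lm:bary}.}
Write $\pi=\pi_g$ and $l(x)=\ip v{x-\bar x}$. By convexity $l\leqslant G-\min G$, so $\E_\pi l_+\leqslant dT$ by \eqref{mom}. By assumption $\E_\pi l\geqslant-T$. Therefore
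\[
\E_\pi|l|=2\,\E_\pi l_+-\E_\pi l\leqslant3dT .
\]
Put $b=12dT$. Markov's inequality gives $\pi(|l|<b/2)\geqslant1/2$ and $\pi(|l|<b)\geqslant3/4$. Let $\chi(x)$ be $(b-l(x))/(2b)$ truncated to $[0,1]$, and let $Z=\E_\pi\chi$. Then $1/8\leqslant Z\leqslant1$, so $\pi^\sharp=\chi\pi/Z\leqslant8\pi$. Integrating by parts,
\[
\E_{\pi^\sharp}\nabla G=\frac TZ\,\E_\pi\nabla\chi=-\beta'v,\qquad
\beta'=\frac{T\,\pi(|l|<b)}{2bZ}\geqslant\frac1{32d}.
\]
Take $\beta=\beta'/(1+\beta')$. \qed

\medskip\noindent\textbf{Proof of Lemma~\ref{lm:table}.}
Let $W$ be the quadratic Wasserstein distance and $\Ent(\rho)=\int\rho\log\rho$. We use two published inequalities. In both, $\rho$ is a probability measure with finite second moment and $\pi$ is any of the measures $\pi_g$. First, the heat flow $\rho_s=\rho*N(0,2s\,\mathrm{Id})$ satisfies \cite{AGS,DMM}
\begin{equation}\label{evi}
W^2(\rho_s,\pi)\leqslant W^2(\rho,\pi)-2s\,(\Ent(\rho_s)-\Ent(\pi)).
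\end{equation}
Second, since $\pi$ is $1/T$-strongly log-concave, Talagrand's inequality \cite{OV} gives
\begin{equation}\label{tal}
W^2(\rho,\pi)\leqslant2T\,\mathrm{KL}(\rho\,\|\,\pi).
\end{equation}
Recall also that the distance between the means of two measures is at most $W$.

\emph{Step 1: one function and a random table.} Fix $\tilde g\in\G$ and a measurable choice of its subgradients. Denote the corresponding objects by $\tilde G$, $\tilde\pi$, $\tilde x_t$, and the average of all points by $\tilde x$. Unrolling \eqref{lang} shows that $\tilde x_t$ is the sum of a vector of norm at most $K$ and the Gaussian vector
\[
n_t=\sum_{s\leqslant t}(1-\gamma)^{t-s}\xi_s .
\]
The coordinates of $n_t$ have variance at most $2T$. In particular, $\E|\nabla\tilde G(\tilde x_t)|^2\leqslant9K^2$.

Put $y_1=0$ and $y_{t+1}=\tilde x_t-\gamma\nabla\tilde G(\tilde x_t)$, so that $\tilde x_t=y_t+\xi_t$. We identify random vectors with their laws. Coupling $\tilde x_t$ optimally with $\tilde\pi$ and using strong convexity, we get
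\[
W^2(y_{t+1},\tilde\pi)\leqslant(1-\gamma)W^2(\tilde x_t,\tilde\pi)-2\gamma\big(\E\tilde G(\tilde x_t)-\E_{\tilde\pi}\tilde G\big)+9\gamma^2K^2 .
\]
Add \eqref{evi} for the law of $y_t$ and $s=\gamma T$. The energy and entropy terms combine to $-2\gamma T\,\mathrm{KL}(\tilde x_t\|\tilde\pi)\leqslant0$, so
\[
W^2(y_{t+1},\tilde\pi)\leqslant W^2(y_t,\tilde\pi)-\gamma W^2(\tilde x_t,\tilde\pi)+9\gamma^2K^2 .
\]
The minimizer of $\tilde G$ has norm at most $K$, so $W(y_1,\tilde\pi)\leqslant K+1$ by \eqref{mom}. Summing over $t$, the average of $W^2(\tilde x_t,\tilde\pi)$ is at most $13\gamma K^2$. Hence $|\E\tilde x-\E_{\tilde\pi}x|\leqslant4K\sqrt\gamma$.

The rows are independent. In each coordinate, apply Hoeffding's inequality to the bounded parts of the row averages and the Gaussian tail bound to their Gaussian parts. With probability at least $1-4\Lambda e^{-J\gamma/(8\Lambda)}$ we obtain
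\begin{equation}\label{net}
|\tilde x-\E_{\tilde\pi}x|\leqslant5K\sqrt\gamma .
\end{equation}

\emph{Step 2: fixing the table.} In a function from $\G$, raise all intercepts below $-b$ to $-b$, where $b>0$. Each maximum changes by at most $(6M|x|-b)_+\leqslant9M^2|x|^2/b$. Take $b=\poly(\Lambda)$ large enough, and round the intercepts and slopes towards zero on a grid of mesh $1/\poly(\Lambda)$. This shows that $\G$ contains a $\gamma/2$-net for $\|\cdot\|_*$ with at most $\exp(\poly(\Lambda))$ elements.

For a suitable $J=\poly(\Lambda)$, inequality \eqref{net} therefore holds on the whole net with probability at least $3/4$. In $\R^\Lambda$ we have $\E|n_t|^2\leqslant2\Lambda T\leqslant2$. So with probability at least $3/4$, the average of $|n_t|^2$ over the table is at most $8$. Fix a table with both properties.

\emph{Step 3: stability.} Given $g$ as in the lemma, choose $\tilde g$ in the net with $\|g-\tilde g\|_*\leqslant\gamma$. Along one row put
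\[
D_t=x_t-\tilde x_t,\qquad U_t=g'(x_t)-\tilde g'(\tilde x_t),\qquad S_t=K^2+|\tilde x_t|^2 .
\]
Then $D_1=0$ and $D_{t+1}=(1-\gamma)D_t-\gamma U_t$. The two subgradient inequalities and the growth assumption give
\[
-\ip{U_t}{D_t}\leqslant\gamma(2+|x_t|^2+|\tilde x_t|^2)\leqslant\gamma(3S_t+2|D_t|^2),\qquad|U_t|^2\leqslant12S_t+|D_t|^2 .
\]
Since $\gamma\leqslant1/6$, it follows that
\[
|D_{t+1}|^2\leqslant(1-\gamma)|D_t|^2+18\gamma^2S_t .
\]
The average of $S_t$ over the table is at most $3K^2+16\leqslant4K^2$. Hence the average of $|D_t|^2$ is at most $72\gamma K^2$, and $|\bar x-\tilde x|\leqslant9K\sqrt\gamma$.

By the growth assumption, $|x_G|\leqslant2K$. Using \eqref{mom},
\begin{align*}
T\,\mathrm{KL}(\pi_g\|\tilde\pi)+T\,\mathrm{KL}(\tilde\pi\|\pi_g)&=\E_{\pi_g}(\tilde g-g)+\E_{\tilde\pi}(g-\tilde g)\\
&\leqslant\gamma\big(2+(2K+1)^2+(K+1)^2\big)\leqslant6\gamma K^2 .
\end{align*}
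By \eqref{tal}, the means of $\pi_g$ and $\tilde\pi$ differ by at most $4K\sqrt\gamma$. Together with \eqref{net}, this gives $|\bar x-\E_{\pi_g}x|\leqslant18K\sqrt\gamma\leqslant T/(4M)$. \qed

\medskip\noindent\textbf{Proof of Lemma~\ref{lm:cool}.}
Inside the loop $\sigma>R/(3M)$, so $\omega\leqslant\sigma$. Completing the square shows that stage $i$ approximates $P_i=\prox_{s_i\Phi}(q_i)$. Put $\eta_i=|q_i-P_i|/s_i$. We prove by induction that, for $0\leqslant i\leqslant H$,
\[
\eta_i\leqslant\frac\eta2+\frac{i\eta}{2H},\qquad|q_i-q_0|\leqslant\frac{5\eta}4\sum_{j<i}s_j\leqslant10R .
\]
For $i=0$ we have $|q_0-P_0|\leqslant|q_0-P'|\leqslant2R=\eta s_0/2$.

Suppose the bounds hold for some $i<H$. Then $q_i$ and $z'$ are within distance $1$ of $z$, and the parameter of the stage is at most $\min\{s_i,\lambda\}$. Lemma~\ref{lm:crude} gives
\[
|q_{i+1}-P_i|\leqslant\frac{\eta s_i}{4H}=\frac{\eta s_{i+1}}{2H}.
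\]
In particular $|q_{i+1}-q_i|\leqslant5\eta s_i/4$. At $P_i$ the function $\Phi$ has a subgradient of norm $\eta_i$, so $|P_i-\prox_{s_{i+1}\Phi}(P_i)|\leqslant s_{i+1}\eta_i$. Since $\mathrm{id}-\prox$ is nonexpansive, $\eta_{i+1}\leqslant\eta_i+\eta/(2H)$. This completes the induction.

Thus $\eta_H\leqslant\eta$ and $|q-P'|\leqslant12R$. Since $\Phi$ is $1/\sigma$-strongly convex, $|P_H-P'|\leqslant\sigma\eta$. Hence $|q-P'|\leqslant\eta\omega+\eta\sigma\leqslant2\eta\sigma$. \qed

\medskip\noindent\textbf{Proof of Lemma~\ref{lm:lot}.}
Put $\Delta=\delta+13R$. By Lemma~\ref{lm:cool}, both $q$ and $P'$ are within $\Delta$ of $p^\circ$. The choice of constants and \eqref{inv} give
\begin{equation}\label{Delta}
2\Lambda^2\Delta\leqslant28\Lambda^2\delta_0\leqslant\frac\theta2,\qquad
\frac{672\,\lambda\Lambda\Delta}\theta\leqslant\frac{\Gamma\lambda\Delta}2\leqslant R .
\end{equation}

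\emph{Step 1: centering finds the barycenter.} We have $|e|\leqslant|P'-z'|/\sigma+2\eta\leqslant M+1$. So the subgradients of $g$ at $x$ have norm at most $2M+1+\omega\Lambda|x|\leqslant K+|x|/2$. Linearizing the pieces at $q$ gives the function
\[
g_0(x)=\max_{\nu\in\W}\Big\{\frac{\varphi_\nu(q)-\varphi(q)}\omega+\ip{\nabla\varphi_\nu(q)+e}x\Big\},\qquad\|g-g_0\|_*\leqslant\frac{\omega\Lambda}2\leqslant\frac\gamma2 .
\]
To see that $g_0\in\G$, choose in each group a piece that is maximal at $q$ and subtract it from all pieces of the group. The resulting slopes have norm at most $2M$, and the largest intercept in each group is zero. What remains is one linear function, with slope of norm at most $2M+1$. Thus Lemma~\ref{lm:table} applies.

Let $x^\circ=(\prox_{\omega\Phi}(q)-q)/\omega$. Then $|x^\circ|\leqslant\eta$, and the optimality condition for this proximal point reads $-(\omega/\sigma)x^\circ\in\partial G(x^\circ)$. Hence $|x_G|\leqslant2\eta$. By \eqref{mom} and Lemma~\ref{lm:table},
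\[
\E_{\pi_g}|x|^2\leqslant9\eta^2,\qquad|\bar x|\leqslant4\eta,\qquad|\bar p-P'|\leqslant13R .
\]
In particular $|\bar p|\leqslant5\Lambda$, and all subgradients of $G$ at $\bar x$ have norm at most $4M$. So Lemma~\ref{lm:bary} applies to each of them.

\emph{Step 2: a mixture that gives large weight to the returned pieces.} The plane $\ell$ is the tangent plane of $\varphi_\nu$ at $\bar p$ for some active weight $\nu$. Such a weight is a convex combination of active weights with entries in $\{0,1\}$. The left side of the claimed inequality is concave in $\ell$, so we may assume that $\nu$ has entries in $\{0,1\}$.

Apply Lemma~\ref{lm:bary} to $v=\nabla\varphi_\nu(\bar p)+e+\bar x$. It gives $\beta\geqslant2\theta$ and $\pi^\sharp$. Let $\E'$ be the expectation under the mixture of the point mass at $\bar x$, with probability $\beta$, and $\pi^\sharp$. Choose measurably a weight $\nu(x)$ active at $q+\omega x$, with $\nu(\bar x)=\nu$. Then
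\[
\E'\big[\nabla\varphi_{\nu(x)}(q+\omega x)+e+x\big]=0,\qquad\E'|x|^2\leqslant72\eta^2,\qquad\E'|x|\leqslant9\eta .
\]
The weight $\nu'=\E'\nu(x)$ therefore satisfies
\begin{equation}\label{nu1}
\nu'\geqslant2\theta\nu,\qquad|\nabla\varphi_{\nu'}(q)+e|\leqslant9\eta(1+\omega\Lambda)\leqslant18\eta .
\end{equation}
It is also nearly active at $q$. Indeed, convexity of $\varphi$ and smoothness of $\varphi_{\nu(x)}$ give
\[
\varphi(q)-M\omega|x|\leqslant\varphi(q+\omega x)\leqslant\varphi_{\nu(x)}(q)+M\omega|x|+\tfrac12\Lambda\omega^2|x|^2 ,
\]
and so
\begin{equation}\label{nu2}
\varphi(q)-\varphi_{\nu'}(q)\leqslant18M\omega\eta+36\Lambda\omega^2\eta^2\leqslant M\omega\leqslant R^2 .
\end{equation}

\emph{Step 3: transfer to the exact proximal point.} Choose a weight $\nu^*$ active at $P'$ with $\nabla\varphi_{\nu^*}(P')=(z'-P')/\sigma$. Since $|q-P'|\leqslant2\eta\sigma$, we have $|\nabla\varphi_{\nu^*}(q)+e|\leqslant3\eta$. Put $u=\nu'-\nu^*$. Then $|\nabla\varphi_u(q)|\leqslant21\eta$ by \eqref{nu1}. The map $\nabla\varphi_u$ is $2\Lambda$-Lipschitz, so
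\[
|\nabla\varphi_u(p^\circ)|\leqslant21\eta+2\Lambda\Delta .
\]
Take $a$ from \eqref{kappa} at the point $p^\circ$. By \eqref{Delta}, $\|u-a\|_\infty\leqslant21\Lambda\eta+2\Lambda^2\Delta\leqslant\theta$.

The vectors $\nu^+=\nu^*+a$ and $\nu'-a$ lie coordinatewise between $\nu^*$ and $\nu'$ and have the same group sums. So both are weights. Also $\nu^+=\nu'-(u-a)$, and $\nu$ has entries in $\{0,1\}$. Thus \eqref{nu1} gives
\begin{equation}\label{heavy}
\nu^+\geqslant\theta\nu .
\end{equation}
Since $a$ is a difference of weights and $\nabla\varphi_a(p^\circ)=0$, we have $|\nabla\varphi_a|\leqslant2\Lambda\Delta$ on the segment $[q,P']$. By \eqref{nu2},
\[
\varphi_a(q)=\varphi_{\nu'}(q)-\varphi_{\nu'-a}(q)\geqslant\varphi_{\nu'}(q)-\varphi(q)\geqslant-R^2 .
\]
Consequently $\varphi_a(P')\geqslant-R^2-24\Lambda\Delta R$.

\emph{Step 4: the loss.} By \eqref{heavy}, $(\nu^+-\theta\nu)/(1-\theta)$ is a weight. Also $\ell(p)\geqslant\varphi_\nu(p)-\frac\Lambda2|p-\bar p|^2$. Hence, writing $\rho=|p-P'|$,
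\[
(1-\theta)\varphi(p)+\theta\ell(p)\geqslant\varphi_{\nu^+}(p)-\Lambda(\rho^2+169R^2).
\]
Convexity of $\varphi_{\nu^+}$ gives
\[
\varphi_{\nu^+}(p)\geqslant\varphi(P')+\varphi_a(P')+\frac1\sigma\ip{z'-P'}{p-P'}-2\Lambda\Delta\rho .
\]
Multiply by $\sigma$, add $\frac12|p-z'|^2$ and use $\sigma\Lambda\leqslant1/4$. The objective on the left side of the lemma, minus the minimum $\sigma\Phi(P')$ on its right side, is at least
\[
\sigma\varphi_a(P')-169\sigma\Lambda R^2-2\sigma\Lambda\Delta\rho+\frac{\rho^2}4
\geqslant-\sigma\big(R^2+24\Lambda\Delta R+169\Lambda R^2+4\sigma\Lambda^2\Delta^2\big).
\]
Here $13R\leqslant\Delta$ and, by \eqref{Delta}, $\sigma\Lambda\Delta\leqslant R$. So the bracket is at most $42\Lambda\Delta R$. By \eqref{Delta} again, this is at most $\theta R^2/(16\lambda)$. \qed

\medskip\noindent\textbf{Proof of Theorem~\ref{th:prox}.}
Consider a pass with $|q_0-P|\leqslant R$. Let $\sigma_j=(1-\theta)^j\lambda$, and let $\ell_0,\ell_1,\dots$ be the tangent planes of the installments. Put
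\[
\Psi_j(p)=\sigma_j\varphi(p)+\sum_{i<j}\theta\sigma_i\ell_i(p)+\tfrac12|p-z|^2 .
\]
Then $\Psi_j\leqslant\Psi_0$. After $j$ installments, $\Psi_j$ equals $\sigma\varphi+\frac12|\cdot-z'|^2$ up to a constant, so its minimizer is the current $P'$.

Suppose \eqref{inv} held before each of the first $j$ installments. Since $\sum_i\theta\sigma_i\leqslant\lambda$, Lemma~\ref{lm:lot} gives $\min\Psi_j\geqslant\min\Psi_0-R^2/16$. By strong convexity,
\begin{equation}\label{dist}
\tfrac12|P-P'|^2\leqslant\Psi_j(P)-\min\Psi_j\leqslant\min\Psi_0-\min\Psi_j .
\end{equation}
Thus $|P-P'|\leqslant R/2$. Each $\bar p$ had norm at most $5\Lambda$, so $|\nabla\ell_i|\leqslant M$ and $|z'-z|\leqslant\lambda M$. Hence \eqref{inv} holds throughout the pass.

The final step replaces the remaining $\sigma\varphi$ by $\sigma$ times the tangent plane at $z'$. Up to the same constant, the minimum is at most $\sigma\varphi(z')$ before this replacement and equals $\sigma\varphi(z')-\sigma^2|w|^2/2$ after it. Since $\sigma\leqslant R/(3M)$, the loss is at most $R^2/18$.

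The resulting function is $\lambda\ell+\frac12|\cdot-z|^2$, with $\ell$ as in the theorem. Its minimizer is $z^+$ and its minimum is at least $\min\Psi_0-R^2/8$. As in \eqref{dist}, $|z^+-P|\leqslant R/2$, so $z^+$ is a valid guess for the next pass. The last pass has $R<2\Gamma\lambda\delta$, which gives \eqref{gap} and the distance bound.

In every pass $1/R\leqslant\poly(\Lambda)/\delta$. As $\delta\leqslant\delta_0$, we get $H=O(\log(1/\delta))$, and there are $O(\Lambda\log(1/\delta))$ installments. Each uses $\poly(\Lambda)H^3$ queries. The number of passes is at most $\log_2(2R_0/(\Gamma\lambda\delta))$. \qed

\medskip\noindent\textbf{Proof of Theorem~\ref{th:lin}.}
Put $\tau=\lambda/\Lambda$, so that $\Gamma^2\lambda^2=\tau/4$. For a center $z$ let $\Psi=\lambda\varphi+\frac12|\cdot-z|^2$. Quadratic growth gives
\[
\min\Psi\geqslant\lambda\varphi^*+\frac{\tau|z-p^*|^2}{2(1+\tau)},\qquad\text{that is,}\qquad
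\Psi(p^*)-\min\Psi\leqslant\frac{|z-p^*|^2}{2(1+\tau)} .
\]
By strong convexity of $\Psi$, it follows that $|P-p^*|\leqslant(1-\tau/4)|z-p^*|$.

Start at $z=0$. Repeatedly replace $z$ by an approximation of $P$ with error at most $\tau\delta_0/8$, computed by Lemma~\ref{lm:crude}. The distance to $p^*$ stays at most $\Lambda$. After a prescribed number $\poly(\Lambda)$ of queries it is at most $\delta_0$.

Now suppose that $|z-p^*|\leqslant\delta\leqslant\delta_0$. Then $|P-p^*|\leqslant\delta$ and $|z-P|\leqslant\delta$. So Theorem~\ref{th:prox} applies with $p^\circ=p^*$ and $R_0=\delta$. The quadratic function $\lambda\ell+\frac12|\cdot-z|^2$ lies below $\Psi$ and is minimized at $z^+$. Evaluating it at $p^*$ and using \eqref{gap}, we obtain
\[
|z^+-p^*|^2\leqslant2\big(\Psi(p^*)-\min\Psi\big)+\Gamma^2\lambda^2\delta^2
\leqslant\Big(\frac1{1+\tau}+\frac\tau4\Big)\delta^2\leqslant\Big(1-\frac\tau4\Big)\delta^2 .
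\]
We therefore use the prescribed values $\delta=(1-\tau/4)^{k/2}\delta_0$, $k=0,1,\dots$, and stop when $\delta\leqslant\e$. This takes $\poly(\Lambda)\log(2/\e)$ calls. Since $R_0=\delta$, each call uses $\poly(\Lambda)\log^4(2/\e)$ queries. \qed

\medskip\noindent\textbf{Proof of Theorem~\ref{th:acc}.}
\emph{One step.} Suppose that $|z_k-p^*|\leqslant\Lambda+2$. The same bound holds for $P=\prox_{\lambda\varphi}(z_k)$, so $|z_k|\leqslant3\Lambda$ and $|P|\leqslant3\Lambda$. Also $|z_k-P|\leqslant\lambda M$ and $\Gamma\delta\leqslant M$. Thus Theorem~\ref{th:prox} applies with $p^\circ=P$. Let $\ell_k$ be the resulting minorant, and put $\rho=\Gamma\lambda\delta\leqslant\lambda M$.

The function $\Psi=\lambda\varphi+\frac12|\cdot-z_k|^2$ has a subgradient of norm at most $2\lambda M$ at $z_k^+$. By \eqref{gap},
\[
\lambda\big(\varphi(z_k^+)-\ell_k(z_k^+)\big)\leqslant\Psi(z_k^+)-\Psi(P)+\tfrac12\rho^2\leqslant3\lambda M\rho .
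\]
Since $3M\Gamma\lambda\leqslant1$, we get
\begin{equation}\label{one}
\varphi(z_k^+)\leqslant\ell_k(z_k^+)+\delta,\qquad|z_k^+-p^*|\leqslant|z_k-p^*|+\delta .
\end{equation}

\emph{Induction.} Let
\[
m_k=\min_p\Big\{\sum_{i\leqslant k}\alpha_i\ell_i(p)+\tfrac12|p|^2\Big\},\qquad E_k=\delta\sum_{i\leqslant k}A_i\leqslant\tfrac12 .
\]
The minimum is attained at $v_k$. We claim that
\begin{equation}\label{ind}
A_k\varphi(z_k^+)\leqslant m_k+E_k,\qquad|v_k-p^*|\leqslant\Lambda+1,\qquad|z_k^+-p^*|\leqslant\Lambda+1+k\delta .
\end{equation}
This is clear for $k=0$. If it holds for $k-1$, then $|z_k-p^*|\leqslant\Lambda+1+(k-1)\delta\leqslant\Lambda+2$. So \eqref{one} is available and gives the third inequality. Using $\ell_k\leqslant\varphi$ and $\alpha_k^2\leqslant\lambda A_k$,
\begin{align*}
m_k+E_{k-1}&=m_{k-1}+E_{k-1}+\alpha_k\ell_k(v_{k-1})-\tfrac12\alpha_k^2|\nabla\ell_k|^2\\
&\geqslant A_k\ell_k(z_k)-\tfrac12\alpha_k^2|\nabla\ell_k|^2\\
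&=A_k\ell_k(z_k^+)+\big(\lambda A_k-\tfrac12\alpha_k^2\big)|\nabla\ell_k|^2\ \geqslant\ A_k\varphi(z_k^+)-A_k\delta .
\end{align*}
This is the first inequality. Evaluating the function that defines $m_k$ at $p^*$ gives $m_k+\frac12|v_k-p^*|^2\leqslant A_k\varphi^*+\frac12\Lambda^2$. Therefore
\[
A_k\big(\varphi(z_k^+)-\varphi^*\big)+\tfrac12|v_k-p^*|^2\leqslant\tfrac12(\Lambda^2+1).
\]
This proves the second inequality in \eqref{ind}. For $k=N_0$ it also gives $\varphi(z^+_{N_0})-\varphi^*\leqslant\e$.

\emph{The averaged plane.} Put $\bar\ell=\sum_k\alpha_k\ell_k/A_{N_0}$. Then
\[
|\nabla\bar\ell|=\frac{|v_{N_0}|}{A_{N_0}}\leqslant\frac{2\Lambda+1}{A_{N_0}}\leqslant\e,\qquad
\bar\ell(0)\geqslant\frac{m_{N_0}}{A_{N_0}}\geqslant\varphi^*-\frac1{2A_{N_0}}\geqslant\varphi^*-\e .
\]
Finally, $N_0\leqslant\poly(\Lambda)\e^{-1/2}$ and $\log(1/\delta)=O(\log(\Lambda/\e))$. The query bound follows from Theorem~\ref{th:prox}. \qed

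\medskip\noindent\textbf{Proof of Corollary~\ref{cor:market}.}
The function $(D)$ has $mn+1$ pieces. The gradient $\x(p)$ of its smooth part is $1/\mu$-Lipschitz, and $\x(0)=0$ because the costs are increasing. With Remark~\ref{rem:kappa}, the assumptions of Theorem~\ref{th:acc} hold.

If the Center buys $\y_s$ in period $s$, the tangent plane is $p\mapsto\ip p{\x(p_s)-\y_s}-f(\x(p_s))$. Define $\bar\x$ and $\bar\y$ using the coefficients of $\bar\ell$. By convexity, $f(\bar\x)\leqslant-\bar\ell(0)\leqslant f^*+\e$. Also $|\bar\x-\bar\y|=|\nabla\bar\ell|\leqslant\e$ and $\sum_k\bar\y_{jk}=C_j$, which gives the second bound. \qed

\medskip\noindent\textbf{Proof of Corollary~\ref{cor:univ}.}
Both rules work in epochs $k=1,2,\dots$ with $\Lambda=k+1$. Each epoch starts afresh, and $\hat p_N$ is the output of the last completed epoch. While $\Lambda<d$, the table is padded with zeros. By Remark~\ref{rem:kappa}, a given function satisfies the assumptions of the relevant theorem in all sufficiently late epochs.

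For (a), use Theorem~\ref{th:acc} with $\e=2^{-k}$. If $k$ is the last completed epoch and is large, then $N\leqslant k^{c'}2^{k/2}$ for an absolute constant $c'$. The error is at most $2^{-k}\leqslant k^{2c'}/N^2$. This suffices when $k\leqslant2\log_2N$, and otherwise $2^{-k}\leqslant N^{-2}$.

For (b), use Theorem~\ref{th:lin} with $\e=\exp(-2^k)$. Then $N\leqslant k^{c'}2^{5k}\leqslant2^{6k}$ for large $k$, so the error is at most $\exp(-N^{1/6})$. \qed

\end{document}
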